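\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathrm T}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
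\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Minimax Online Covariance Estimation for Riemannian Stochastic Gradient Descent with Possibly Non-Isolated Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the sandwich covariance of averaged Riemannian stochastic gradient descent (RSGD) from its iterates. For step sizes of order $n^{-\alpha}$, $\alpha\in(1/2,1)$, \citet{Guan} obtained the rate $n^{-(1-\alpha)/4}$ at a minimizer with a positive definite Hessian. We give an online, Hessian-free estimator that reads only $O(n^{1-\alpha})$ iterates and allows the minimizers to form a manifold of unknown dimension $q$. For $q=0$ its rate is $n^{-(1-\alpha)/2}$, which we prove to be minimax on every manifold. For $q\ge1$ the Hessian is singular and the covariance varies along the solution set. The estimator then attains the minimax rate $n^{-(1-\alpha)/2}+n^{-(\alpha-1/2)}$ for the covariance at the limit of the iterates. For the covariance at the currently nearest minimizer it attains $n^{-(1-\alpha)/2}+n^{-\alpha/4}$, which is minimax if $q\ge3$ or $\alpha\ge2/3$. Flat directions therefore slow covariance estimation exactly when $\alpha<2/3$. The results cover streaming principal component analysis without an eigengap.
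\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cM$ be a Riemannian manifold and let $f(x,\xi)$ be the loss of a parameter $x$ on a random observation $\xi$. This paper concerns uncertainty quantification for
\begin{equation}\label{eq:problem}
\min_{x\in\cM}F(x):=\E f(x,\xi).
\end{equation}
Given a retraction $R$, independent copies $\xi_n$ of $\xi$ and a starting point $x_0=\wt x_0$, RSGD and its running average are
\begin{equation}\label{eq:rsgd}
x_n=R_{x_{n-1}}(-\gamma_ng_n),\qquad g_n=\grad f(x_{n-1},\xi_n),\qquad
\wt x_n=R_{\wt x_{n-1}}\bigl(n^{-1}R^{-1}_{\wt x_{n-1}}(x_n)\bigr).
\end{equation}
We always take $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$. Suppose that the iterates approach a minimizer $x_\star$ with Hessian $A\succ0$ and gradient covariance $S$. Under regularity conditions,
\begin{equation}\label{eq:clt}
\sqrt n\,R_{x_\star}^{-1}(\wt x_n)\xrightarrow{\mathrm d}\mathcal N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}.
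\end{equation}
This is due to \citet{Polyak} in Euclidean space and to \citet{Trip} on manifolds.

A confidence region based on \eqref{eq:clt} needs an estimate of $\Sigma$. In Euclidean space, the online batch-means estimator of \citet{Zhu} has error $O(n^{-(1-\alpha)/4})$. \citet{Wei} reduced the error to $O(n^{-(1-\alpha)/2}\sqrt{\log n})$. For strongly convex objectives with sub-Gaussian noise, \citet{NiHuo} identified $n^{-(1-\alpha)/2}$ as the minimax rate for estimators that see only the trajectory. On manifolds, \citet{Guan} constructed batch-means estimators with rate $n^{-(1-\alpha)/4}$. They left open whether a faster rate is possible and what the minimax rate is.

All of these results assume that $A$ is invertible. This fails when the objective has a continuous symmetry, and it fails in principal component analysis (PCA) when the eigengap is zero. The minimizers then form a manifold $\cS$. The relevant operator at $p\in\cS$ is $\Sigma_p=A_p^+S_pA_p^+$, where $+$ denotes the pseudoinverse. \citet{DK} showed, for Euclidean SGD with $\alpha>3/4$, that it governs the error of the average normal to $\cS$.

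Batch means are not suited to this case, as a rough calculation indicates. Along $\cS$ the iterates move like a random walk with spread $n^{1/2-\alpha}$. Batches of length $\ell\gg n^\alpha$ then produce entries of size $\ell n^{1-2\alpha}$, which diverges. The target also moves with the iterates, and its rank is unknown. This leads to our question:

\medskip
\emph{How accurately does one RSGD trajectory determine the sandwich covariance, if the minimizer is not known to be isolated?}
\medskip

Our estimator uses increments between sparse checkpoints. Increments stay close to stationary even while the iterates wander along $\cS$. We show that their autocovariances at lags one and two determine both $\Sigma_p$ and $q=\dim\cS$.

\vskip4pt
\noindent\textbf{Main contributions.}
First, under the assumptions of \citet{Guan} and for their loss, we improve the rate from $n^{-(1-\alpha)/4}$ to $n^{-(1-\alpha)/2}$. We prove a matching lower bound on every manifold, which settles both of their questions.

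Second, we remove the invertibility of the Hessian. There are then two natural targets: the covariance at the limit $x_\infty$ of the iterates, and the covariance at the minimizer $\pi(x_n)$ nearest to $x_n$. One estimator, which is not told $q$, attains all of the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Solution set & Target & Upper bound & Matching lower bound\\
\hline
$q=0$ & $\Sigma$ & $n^{-(1-\alpha)/2}$ & all $\alpha$\\
$q\ge1$ & $\Sigma_{x_\infty}$ & $n^{-(1-\alpha)/2}+n^{-(\alpha-1/2)}$ & all $q$ and $\alpha$\\
$q\ge1$ & $\Sigma_{\pi(x_n)}$ & $n^{-(1-\alpha)/2}+n^{-\alpha/4}$ & $q\ge3$ or $\alpha\ge2/3$\\
\hline
\end{tabular}
\end{center}
The exponent in the first row is the Euclidean exponent of \citet{NiHuo}. To our knowledge, the other two rows and the transition at $\alpha=2/3$ are new even on flat spaces. The last rate is faster than $n^{-(1-\alpha)/4}$ for every $\alpha\in(1/2,1)$.

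Third, our conditions are local. The retraction may be of first order, and the iterates need not stay in a convex set. On the event that they approach $\cS$, the rates hold in probability without any assumed moment bound on the iterates.

\subsection{Related work}

\noindent\textbf{Inference for stochastic approximation.}
Plug-in and batch-means estimators for SGD go back to \citet{Chen}. \citet{Jiang} treated nonsmooth problems, localizing by stopping times as we do. The idea of learning the Hessian from the drift of the trajectory, and the two-point argument for the $n^{-(1-\alpha)/2}$ lower bound, appear in \citet{NiHuo}. \citet{BNS} combined that bound with a lower bound of order $n^{1/2-\alpha}$ for Gaussian approximation at an isolated minimizer. Their sum has the same form as our second row, but our term $n^{1/2-\alpha}$ has a different cause. On manifolds, \citet{CHL} and \citet{CHM} construct confidence sets without estimating $\Sigma$.

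\vskip4pt
\noindent\textbf{Non-isolated minimizers.}
SGD near a manifold of minimizers was studied by \citet{Fehrman} and \citet{DK}, and its slow motion along that manifold by \citet{Li}. We follow this literature in separating normal from tangential motion. \citet{RB} showed that for $C^2$ objectives the Morse--Bott condition used below is locally equivalent to the Polyak--\L ojasiewicz inequality. Our estimator also borrows a device from econometrics: differencing an autoregression and using a lagged difference as an instrument is due to \citet{AH}.

\subsection{Paper organization}

Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:est} defines the estimator and gives the upper and lower bounds. Section~\ref{sec:inf} turns to confidence regions and PCA, and Section~\ref{sec:end} lists what remains open. All proofs are in the appendices. The paper is theoretical and reports no experiments.

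\subsection{Notation}

We write $\|\cdot\|$ for vector and operator norms, $B^*$ for the adjoint, $B^+$ for the Moore--Penrose inverse, and $\sym B=(B+B^*)/2$. Outer products are $(u\otimes v)w=\langle v,w\rangle u$ and $u^{\otimes2}=u\otimes u$. The positive constants $c,C$ may change from line to line. The relation $u_n\lesssim v_n$ means $u_n\le Cv_n$ for large $n$, and $\asymp$ means that this holds in both directions. Finally, $\cF_n=\sigma(\xi_1,\dots,\xi_n)$ and $\E_n=\E(\cdot\mid\cF_n)$.

\section{Problem formulation and preliminaries}\label{sec:setup}

\subsection{Riemannian geometry}

The manifold $\cM$ is smooth, connected and $d$-dimensional. A retraction is a continuous map $R:\T\cM\to\cM$ with $R_x(0_x)=x$ and $DR_x(0_x)=I$. If it is $C^2$ near $0_x$, it has a local inverse $R_x^{-1}$. For $y$ near $x$, let $\Gamma_x^y$ be parallel transport along $t\mapsto R_x(tR_x^{-1}(y))$, and let $\Lambda_x^y=DR_x(R_x^{-1}(y))$. Where the local inverse is not available, we set $R_x^{-1}(y)=0_x$ and let $\Gamma_x^y=\Lambda_x^y$ be any measurably chosen linear isometry.

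Let $\cS\subset\cM$ be a compact, connected, embedded $C^1$ submanifold without boundary, of dimension $q<d$. Put $r=d-q$ and $\varrho(x)=\dist(x,\cS)$. Let $\pi(x)$ be a measurably chosen nearest point of $\cS$ to $x$. For $p\in\cS$, let $P_p$ be the orthogonal projector of $\T_p\cM$ onto $(\T_p\cS)^\perp$. When $q=0$ we have $\cS=\{x_\star\}$ and $P_{x_\star}=I$.

\subsection{RSGD near a manifold of minimizers}\label{sec:ass}

Fix an open neighborhood $\cU$ of $\cS$ and constants $0<\mu\le L<\infty$.

\begin{assumption}[Retraction]\label{a:R}
The map $R$ is $C^2$ on a neighborhood of $\{0_p:p\in\cS\}$ in $\T\cM$.
\end{assumption}

\begin{assumption}[Objective function]\label{a:F}
The function $F$ is $C^2$ on $\cU$. For all $p\in\cS$ and $x\in\cU$, with $A_p:=\Hess F(p)$,
\[
\grad F(p)=0,\qquad \mu P_p\preceq A_p\preceq LP_p,\qquad
\|(\Gamma_p^x)^{-1}\Hess F(x)\Gamma_p^x-A_p\|\le L\dist(x,p).
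\]
\end{assumption}

The middle relation is the Morse--Bott condition: the Hessian is positive definite in the directions normal to $\cS$.

\begin{assumption}[Gradient noise]\label{a:N}
Let $S_x$ be the covariance operator of $\grad f(x,\xi)$. For all $p\in\cS$ and $x\in\cU$,
\begin{gather*}
\E\grad f(x,\xi)=\grad F(x),\qquad \E\|\grad f(x,\xi)\|^4\le L^4,\\
\|(\Gamma_p^x)^{-1}S_x\Gamma_p^x-S_p\|\le L\dist(x,p),\qquad P_pS_pP_p\succeq\mu P_p.
\end{gather*}
\end{assumption}

The last assumption is optional. It serves only to pass from bounds on a localizing event to unconditional bounds.

\begin{assumption}[Moment bound for the iterates]\label{a:M}
For all $n\ge1$, $\E\min\{1,\varrho(x_n)^2\}\le L\gamma_n$.
\end{assumption}

For comparison, the assumptions of \citet[Section~2.2]{Guan} are as follows.
\begin{itemize}
\item The iterates stay almost surely in a compact, totally retractive and retraction convex set $\cX_0\ni x_\star$, on which the squared retraction distance is strongly convex. There, $R$ is second order and $C^3$.
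\item At the critical point $x_\star$, both $A$ and $S$ are positive definite. On $\cX_0$ the stochastic gradient is unbiased with bounded fourth moment. Relative to $x_\star$, it is Lipschitz in mean square and the Hessian is Lipschitz.
\item The second and fourth moments of $R_{x_\star}^{-1}(x_n)$ are $O(\gamma_n)$ and $O(\gamma_n^2)$.
\end{itemize}
These imply Assumptions~\ref{a:R}--\ref{a:M} with $q=0$; see the proof of Corollary~\ref{cor:iso}.

An estimate consists of a base point $o_n\in\cM$ and an operator $\wh\Sigma_n$ on $\T_{o_n}\cM$. Its loss at $p\in\cS$ is
\[
\cL_n(p):=\bigl\|(\Gamma_p^{o_n})^{-1}\wh\Sigma_n\Gamma_p^{o_n}-\Sigma_p\bigr\|,\qquad \Sigma_p:=A_p^+S_pA_p^+.
\]

\section{Online covariance estimation from checkpoints}\label{sec:est}

\subsection{The checkpoint estimator}\label{sec:def}

The construction has four components.

\paragraph{Checkpoints.} Set
\[
a_m=\lfloor m^{1/(1-\alpha)}\rfloor,\qquad X_m=x_{a_m},\qquad \sigma_m^2=\gamma_{a_m},\qquad h=\frac{\gamma}{1-\alpha}.
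\]
With $B_m=\{a_m+1,\dots,a_{m+1}\}$, comparison with an integral gives
\begin{equation}\label{eq:steps}
\sum_{k\in B_m}\gamma_k=h+O(\sigma_m^2),\qquad \gamma_k=\sigma_m^2\bigl(1+O(1/m)\bigr)\quad(k\in B_m).
\end{equation}
Batch-means theory requires an exponent larger than $1/(1-\alpha)$, so that successive batches decorrelate. We use the critical exponent and estimate the correlation that remains.

\paragraph{Increment autocovariances.} A window $(M,J)$, with $1\le J\le M$, consists of the checkpoints $X_M,\dots,X_{M+J+2}$. Its base point is $X_M$. On $\T_{X_M}\cM$ define
\begin{equation}\label{eq:Chat}
D_m=R_{X_M}^{-1}(X_{m+1})-R_{X_M}^{-1}(X_m),\qquad
\wh C_i=\frac{\sum_{m=M}^{M+J-1}D_{m+i}\otimes D_m}{\sum_{m=M}^{M+J-1}\sigma_m^2},\quad i=1,2.
\end{equation}

\paragraph{From autocovariances to the covariance.} Drop the subscript $p$, and put $\Phi=e^{-hA}$ and $V=\int_0^\infty e^{-tA}PSPe^{-tA}\,dt$. Lemma~\ref{l:ident} shows that the population versions $C_1,C_2$ of \eqref{eq:Chat} satisfy
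\begin{equation}\label{eq:ident}
\ran C_1=\ran A,\qquad C_2=\Phi C_1,\qquad C_1P=-(I-\Phi)^2V,\qquad \Sigma=A^+V+VA^+.
\end{equation}
We solve the empirical versions of these equations. Let $\epsilon=1/\log(M+2)$. Let $\wh r$ be the number of singular values of $\wh C_1$ above $\epsilon$, and let $\wh P$ project onto the corresponding left singular vectors. Set
\begin{equation}\label{eq:solve}
\begin{aligned}
\wh B&=\sym\bigl\{\wh P(\wh C_1-\wh C_2)(\wh P\wh C_1)^+\bigr\},&
\wh A&=-h^{-1}\log(I-\wh B),\\
\wh V&=-\sym\bigl\{(\wh B^+)^2\wh C_1\wh P\bigr\},&
\wh\Sigma&=\wh A^+\wh V+\wh V\wh A^+.
\end{aligned}
\end{equation}
As a safeguard, we set $\wh\Sigma=0$ unless $\wh B\prec I$ and $0\preceq\wh\Sigma\preceq\epsilon^{-1}I$.

\paragraph{Choice of window.} For $\kappa\in(0,1]$, consecutive windows are given by $M_1=1$, $J_j=\lceil M_j^\kappa\rceil$ and $M_{j+1}=M_j+J_j+2$. We run a \emph{long} and a \emph{short} sequence, with
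\[
\kappa_{\rm long}=1,\qquad \kappa_{\rm short}=\min\Bigl\{1,\frac{\alpha}{2(1-\alpha)}\Bigr\}.
\]
At time $n$, take the last completed window of each sequence. If the short window has $\wh r=d$, let $(o_n,\wh\Sigma_n)$ be the base point and estimate of the long window. Otherwise use those of the short window. Until a window is complete, report $(x_0,0)$. When an operator at the average is wanted, use
\begin{equation}\label{eq:tilde}
\wt\Sigma_n=\Lambda_{o_n}^{\wt x_n}\,\wh\Sigma_n\,(\Lambda_{o_n}^{\wt x_n})^*.
\end{equation}

\subsection{Online implementation}

Each sequence stores its base point, the image of the last checkpoint, the last two increments, the sums in \eqref{eq:Chat}, and its latest output. Nothing is done between checkpoints. At a checkpoint, each sequence does the following.
\begin{enumerate}
\item Apply the inverse retraction at the base point and form the new increment.
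\item Add the terms of \eqref{eq:Chat} that have become available.
\item If the window is complete, evaluate \eqref{eq:solve}, store the output, clear the sums, and make this checkpoint the base point.
\end{enumerate}
The terminal sample size is never used. In tangent coordinates the memory is $O(d^2)$. Up to time $n$, the work is $O(n^{1-\alpha})$ inverse retractions and rank-one updates, plus $O(d^3)$ operations per window. The algorithm of \citet{Guan}, by contrast, transports a $d\times d$ operator at each of the $n$ iterations.

\subsection{Convergence rates}

\begin{theorem}[Upper bounds]\label{t:upper}
Under Assumptions~\ref{a:R}--\ref{a:N} there is $\rho>0$ with the following property. Let $\cE_n=\{\varrho(x_k)\le\rho\text{ for all }k\ge\sqrt n\}$. Almost surely on $\bigcup_n\cE_n$, the iterates converge to a point $x_\infty\in\cS$, and
\begin{align}
\E\bigl[\cL_n(\pi(x_n))\one_{\cE_n}\bigr]&\lesssim n^{-(1-\alpha)/2}+\one_{\{q\ge1\}}\,n^{-\alpha/4},\label{eq:up1}\\
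\E\bigl[\cL_n(x_\infty)\one_{\cE_n}\bigr]&\lesssim n^{-(1-\alpha)/2}+\one_{\{q\ge1\}}\,n^{-(\alpha-1/2)}.\label{eq:up2}
\end{align}
If Assumption~\ref{a:M} also holds, then $x_\infty$ exists almost surely and $\one_{\cE_n}$ may be omitted. The radius $\rho$, the constants and the threshold for $n$ depend only on $\cM,R,\cS,\cU,\mu,L,\gamma,\alpha$.
\end{theorem}

Up to a null set, the events $\cE_n$ increase to $\{\varrho(x_k)\to0\}$. Hence both rates hold in probability on that event without Assumption~\ref{a:M}. In the nondegenerate case we obtain the square of the earlier rate.

\begin{corollary}[Isolated minimizer]\label{cor:iso}
Under the assumptions of \citet{Guan} listed in Section~\ref{sec:ass}, the estimator \eqref{eq:tilde} satisfies
\[
\E\bigl\|(\Gamma_{x_\star}^{\wt x_n})^{-1}\wt\Sigma_n\Gamma_{x_\star}^{\wt x_n}-\Sigma\bigr\|\lesssim n^{-(1-\alpha)/2}.
\]
\end{corollary}

In the next theorem, the infimum is over all measurable functions $(o_n,\wh\Sigma_n)$ of $x_0,\dots,x_n$ and $g_1,\dots,g_n$, online or not. A family of problems is \emph{admissible} if its members share $\cM,R,\cS,\cU,x_0$ and satisfy Assumptions~\ref{a:R}--\ref{a:M} with common constants. Theorem~\ref{t:upper} holds uniformly over any such family.

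\begin{theorem}[Lower bounds]\label{t:lower}
\textup{(a)} Let $\cM$ be any manifold, let $\cS=\{x_\star\}$ be any point, and let $R$ satisfy Assumption~\ref{a:R}. There is an admissible family $\mathcal P$ with
\[
\inf\sup_{\mathcal P}\E\cL_n(x_\star)\gtrsim n^{-(1-\alpha)/2}.
\]
Its sample losses have uniformly bounded derivatives up to order three. Its iterates stay in any prescribed neighborhood of $x_\star$ and satisfy $\E\varrho(x_n)^4\le C\gamma_n^2$.

\textup{(b)} Let $1\le q<d$, $\cM=(\R/\mathbb Z)^q\times\R^{d-q}$, $\cS=(\R/\mathbb Z)^q\times\{0\}$ and $R=\Exp$. There is an admissible family $\mathcal P$ with
\begin{align}
\inf\sup_{\mathcal P}\E\cL_n(\pi(x_n))&\gtrsim n^{-(1-\alpha)/2}+
\begin{cases}n^{-1/6},&q=1,\\ (n^\alpha\log n)^{-1/4},&q=2,\\ n^{-\alpha/4},&q\ge3,\end{cases}\label{eq:lo1}\\
\inf\sup_{\mathcal P}\E\cL_n(x_\infty)&\gtrsim n^{-(1-\alpha)/2}+n^{-(\alpha-1/2)}.\label{eq:lo2}
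\end{align}
\end{theorem}

The extra properties in (a) show that Corollary~\ref{cor:iso} is optimal under its own assumptions. Part (b) holds even though $\cS$ is known to the estimator. For $\alpha<2/3$ and any $q\ge1$, both of its bounds are of larger order than $n^{-(1-\alpha)/2}$.

\subsection{Proof strategy}

Let $p_m=\pi(X_m)$. We first show that $X_m-p_m$ has size $\sigma_m$, and that $p_{m+1}-p_m$ is a martingale increment up to an error of size $\sigma_m^2$. Over a window, the nearest minimizer therefore moves by about $\sigma_M\sqrt J$.

A single Taylor expansion at $p_M$ would leave a remainder of size $\sigma_M^2J$. For $J\asymp\sigma_M^{-1}$ this is as large as the increments themselves. We instead expand at $p_m$ between the $m$th checkpoint and the next, and keep only the Hessian fixed at $p_M$. The moving centers cancel in the increments to leading order. The error of a window is then
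\[
J^{-1/2}+\sigma_M\quad(q=0),\qquad\qquad J^{-1/2}+\sigma_M\sqrt J\quad(q\ge1).
\]
The long and short windows minimize these two expressions over $J\le M$.

For \eqref{eq:lo1}, we perturb the Hessian independently on small cells of $\cS$. The information about the last cell visited is governed by the time spent there. The three cases reflect the occupation times of a random walk in dimensions one, two and higher.

\section{Online statistical inference on manifolds}\label{sec:inf}

\subsection{Confidence regions}

Let $G_n=\wt\Sigma_n^++I-\wt\Sigma_n\wt\Sigma_n^+$ and $r_n=\rank\wt\Sigma_n$. For $\vartheta\in(0,1)$, let $\chi^2_{k,\vartheta}$ be the $\vartheta$-quantile of $\chi^2_k$, with $\chi^2_{0,\vartheta}=0$. Define
\[
\mathcal C_n=R_{\wt x_n}\bigl(\{v\in\T_{\wt x_n}\cM:\ n\langle v,G_nv\rangle\le\chi^2_{r_n,\vartheta}\}\bigr).
\]
If $\wt\Sigma_n$ is invertible, this is the retracted ellipsoid used by \citet{Guan}.

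\begin{proposition}\label{p:inf}
Let Assumptions~\ref{a:R}--\ref{a:N} hold, and let $q=0$ or $\alpha>3/4$. Suppose that $\Omega_\star=\{\varrho(x_n)\to0,\ \dist(\wt x_n,x_n)\to0\}$ has positive probability. Then
\[
\Pb\bigl(\pi(\wt x_n)\in\mathcal C_n\mid\Omega_\star\bigr)\longrightarrow\vartheta,
\]
and on $\Omega_\star$ the diameter of $\mathcal C_n$ is $O_\Pb(n^{-1/2})$.
\end{proposition}

The limit theorem behind this result is a Riemannian version of that of \citet{DK}, and we prove it in Appendix~\ref{app:inf} for completeness. Our estimator supplies the covariance and the degrees of freedom needed to use it.

\subsection{Streaming PCA without an eigengap}

Let $\xi\sim\mathcal N(0,H)$ in $\R^D$, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$, not all equal. On the Grassmann manifold of $k$-dimensional subspaces, $1\le k<D$, take $f([X],\xi)=-\|X^\top\xi\|^2/2$ and the polar retraction.

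Suppose that $\lambda_k$ has multiplicity $e$ and occurs $j$ times among $\lambda_1,\dots,\lambda_k$. A minimizer is the sum of the eigenspaces above $\lambda_k$ and any $j$-dimensional subspace of the eigenspace of $\lambda_k$. So $\cS$ is a Grassmann manifold of dimension $q=j(e-j)$.

In an eigenbasis adapted to $p\in\cS$, the operators $A_p$ and $S_p$ are diagonal, with entries $\lambda_a-\lambda_b$ and $\lambda_a\lambda_b$ for $a\le k<b$. This is the calculation in \citet[Section~5.1]{Guan}, which does not use the eigengap. Exactly $q$ entries of $A_p$ vanish, so Assumptions~\ref{a:R}--\ref{a:N} hold. Theorem~\ref{t:upper} thus applies on the event that RSGD approaches the set of principal subspaces, whether or not $\lambda_k>\lambda_{k+1}$.

\section{Conclusion and future directions}\label{sec:end}

Two autocovariances of checkpoint increments suffice to estimate the sandwich covariance at the limit of RSGD at the minimax rate, whatever the dimension of the solution set. Two questions remain.

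First, for the covariance at the nearest minimizer with $\alpha<2/3$, our bounds do not match when $q\le2$. The gap is a factor $(\log n)^{1/4}$ for $q=2$ and a power of $n$ for $q=1$. An estimator that reuses earlier visits to the same part of $\cS$ might close it.

Second, for $q\ge1$ and $\alpha\le3/4$ we estimate $\Sigma_p$ but claim no limit theorem for the average. Confidence regions in that range need further work.

\appendix
\numberwithin{equation}{section}

\section{Technical lemmas}\label{app:tech}

We use two standard facts. For matrices $X,Y$ of equal rank \citep{Wedin},
\begin{equation}\label{eq:wedin}
\|X^+-Y^+\|\le2\|X^+\|\,\|Y^+\|\,\|X-Y\|.
\end{equation}
For martingale differences $\zeta_k$ in $\R^N$, the inequalities of Doob, Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
\Bigl(\E\sup_j\Bigl\|\sum_{k\le j}\zeta_k\Bigr\|^4\Bigr)^{1/2}\le C\sum_k(\E\|\zeta_k\|^4)^{1/2}.
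\end{equation}

In this appendix $P$ is an orthogonal projector of rank $r$ on $\R^N$. The matrices $A,S\succeq0$ satisfy $\mu P\preceq A\preceq LP$, $PSP\succeq\mu P$ and $\|S\|\le L^2$. Let $\Sigma=A^+SA^+$, let $\Phi$ and $V$ be as in Section~\ref{sec:def}, and define
\begin{equation}\label{eq:pop}
\begin{gathered}
K_0=I,\qquad K_l=-(I-\Phi)\Phi^{l-1}\quad(l\ge1),\\
W=\int_0^he^{-tA}Se^{-tA}\,dt,\qquad C_i=\sum_{l\ge0}K_{l+i}WK_l\quad(i=1,2).
\end{gathered}
\end{equation}
Put $\phi=e^{-h\mu}<1$. Since $I-\Phi=(I-\Phi)P$ and $\|\Phi P\|\le\phi$, we have $\|K_l\|\le\phi^{l-1}$, even when $A$ is singular.

\begin{lemma}\label{l:ident}
The identities \eqref{eq:ident} hold, and the $r$th singular value of $C_1$ is at least $(1-\phi)^2\mu/(2L)$.
\end{lemma}

\begin{proof}
For $l\ge1$ we have $K_{l+1}=\Phi K_l$ and $PK_l=K_l$. Hence $C_2=\Phi C_1$ and $PC_1=C_1$.

Splitting the integral for $V$ at multiples of $h$ gives $V=\sum_{l\ge0}\Phi^lPWP\Phi^l$, so $PWP=V-\Phi V\Phi$. It follows that $C_1=-(I-\Phi)W+(I-\Phi)\Phi V(I-\Phi)$, and
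\[
C_1P=(I-\Phi)\{-V+\Phi V\Phi+\Phi V-\Phi V\Phi\}=-(I-\Phi)^2V.
\]
Since $V=PVP\succeq\mu P/(2L)$, this gives the singular value bound and $\ran C_1=\ran A$.

Finally, integrating the derivative of $e^{-tA}PSPe^{-tA}$ gives $AV+VA=PSP$. Multiplying by $A^+$ on both sides yields $\Sigma=VA^++A^+V$.
\end{proof}

\begin{lemma}\label{l:stable}
There is $\epsilon_0>0$ with the following property. Suppose that
\[
e:=\|\wh C_1-C_1\|+\|\wh C_2-C_2\|\le\epsilon\le\epsilon_0.
\]
Then \eqref{eq:solve} with threshold $\epsilon$ gives $\wh r=\rank\wh\Sigma=r$ and $\|\wh\Sigma-\Sigma\|\le Ce$.
\end{lemma}

\begin{proof}
By Weyl's inequality and Lemma~\ref{l:ident}, the first $r$ singular values of $\wh C_1$ exceed a constant $c>\epsilon_0$, and the others are at most $e$. Thus $\wh r=r$ and $\|\wh P\wh C_1-C_1\|\le2e$. By \eqref{eq:wedin}, $(\wh P\wh C_1)^+$ is within $Ce$ of $C_1^+$. Hence $\wh P=\wh P\wh C_1(\wh P\wh C_1)^+$ is within $Ce$ of $C_1C_1^+=P$.

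Since $P(C_1-C_2)C_1^+=I-\Phi$, we get $\|\wh B-(I-\Phi)\|\le Ce$. The $r$ nonzero eigenvalues of $I-\Phi$ lie in $[1-\phi,1-e^{-hL}]$, and $\wh B=\wh P\wh B\wh P$. For small $\epsilon_0$, therefore, $\wh B$ has the same range as $\wh P$, and its nonzero eigenvalues lie in a fixed compact subset of $(0,1)$.

The power series of the logarithm now gives $\|\wh A-A\|\le Ce$, and \eqref{eq:wedin} applies to both $\wh A$ and $\wh B$. By \eqref{eq:ident}, $\wh V$ and $\wh\Sigma$ are within $Ce$ of $V$ and $\Sigma$. Finally, $\mu L^{-2}P\preceq\Sigma\preceq L^2\mu^{-2}P$ and $\wh\Sigma=\wh P\wh\Sigma\wh P$. So $c\wh P\preceq\wh\Sigma\preceq C\wh P$ for small $\epsilon_0$, and the safeguard is inactive.
\end{proof}

\section{Manifold lemmas}\label{app:geo}

For the analysis only, embed $\cM$ smoothly and isometrically in some $\R^N$ \citep{Nash}. We may take the image to be bounded, by composing each coordinate with a bounded unit-speed spiral in the plane. Points and tangent vectors become elements of $\R^N$. An operator on $\T_x\cM$ is extended by zero on the orthogonal complement, which is compatible with \eqref{eq:solve}. On compact subsets of $\cM$, $\dist(x,y)$ and $\|x-y\|$ are comparable.

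\begin{lemma}\label{l:geo}
Under Assumptions~\ref{a:R}--\ref{a:N} there is $\rho>0$ such that $\cX=\{\varrho\le\rho\}$ is a compact subset of $\cU$ and the following hold for all $x,y,y'\in\cX$, $p\in\cS$ and $v\in\T_x\cM$.
\begin{enumerate}
\item[\textup{(i)}] $\|R_x(v)-x-v\|\le C\|v\|^2$ and $\|\Gamma_x^yv-v\|\le C\|y-x\|\|v\|$.
\item[\textup{(ii)}] If $y$ and $y'$ are within distance $3\rho$ of $x$, then
\[
\|R_x^{-1}(y')-R_x^{-1}(y)-(y'-y)\|\le C(\|y-x\|+\|y'-x\|)\|y'-y\|.
\]
\item[\textup{(iii)}] $\|\grad F(x)-A_p(x-p)\|\le C\|x-p\|^2$ and $\|S_x-S_p\|\le C\|x-p\|$. The matrices $A_p$, $P_p$ and $\Sigma_p$ are Lipschitz in $p$.
\item[\textup{(iv)}] $\|x-\pi(x)-P_p(x-p)\|\le C\|x-p\|^2$.
\item[\textup{(v)}] There is a function $\Psi$ on $\cM$, comparable to $\min\{1,\varrho^2\}$, such that
\[
c\Psi(x)\le\|\grad F(x)\|^2\le C\Psi(x),\qquad
\Psi(R_x(v))\le\Psi(x)+\langle\grad F(x),v\rangle+C\|v\|^2.
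\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work in a fixed small compact neighborhood of $\cS$, on which the second fundamental form of $\cM$ is bounded, and choose $\rho$ last. In (i), (iii) and (iv) it suffices to treat small $v$ and nearby points, since the other cases follow from boundedness.

(i) The first bound is Taylor's formula. For the second, the retraction curve has length $O(\|y-x\|)$, and the ambient derivative of a parallel field is given by the second fundamental form. In particular, for any operator $B$ on $\T_x\cM$,
\begin{equation}\label{eq:conj}
\|\Gamma_x^yB(\Gamma_x^y)^{-1}-B\|\le C\|y-x\|\,\|B\|.
\end{equation}

(ii) By the inverse function theorem, $z\mapsto R_x^{-1}(z)-z$ is $C^2$ near $x$, with uniform bounds. Its differential vanishes at $z=x$, so it is $O(\|z-x\|)$. Integrate along the minimizing geodesic from $y$ to $y'$.

(iii) The assumptions and \eqref{eq:conj} give $\|\Hess F(x)-A_p\|+\|S_x-S_p\|\le C\|x-p\|$. Integration along the geodesic from $p$ to $x$ first gives $\|\grad F(x)\|\le C\|x-p\|$. The ambient derivative of $\grad F$ in a unit direction $w$ is $\Hess F[w]+O(\|\grad F\|)$. A second integration therefore gives the expansion. Since $P_p=A_pA_p^+$, the Lipschitz claims follow from \eqref{eq:wedin}.

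(iv) Let $p'=\pi(x)$. Both $\|x-p'\|$ and $\|p-p'\|$ are $O(\|x-p\|)$. Minimality of $p'$ gives $x=\Exp_{p'}(w)$ with $P_{p'}w=w$ and $\|w\|=\varrho(x)$. Hence, by (iii),
\[
x-p'=P_{p'}(x-p')+O(\|x-p\|^2)=P_p(x-p')+O(\|x-p\|^2).
\]
Since $\grad F(p')=0$, (iii) also gives $P_p(p'-p)=A_p^+A_p(p'-p)=O(\|p'-p\|^2)$. Combine the two relations.

(v) The function $F$ has a constant value $F_\star$ on $\cS$. With $p'$ and $w$ as in (iv),
\[
\grad F(x)=A_{p'}w+O(\|w\|^2),\qquad F(x)-F_\star=\tfrac12\langle w,A_{p'}w\rangle+O(\|w\|^3).
\]
For small $\rho$, both $\|\grad F\|^2$ and $F-F_\star$ are thus comparable to $\varrho^2$ on $\{\varrho\le2\rho\}$. Set $\Psi=F-F_\star$ there and $\Psi=1$ elsewhere. The last inequality is Taylor's formula for small $v$ and follows from boundedness for the remaining $v$.
\end{proof}

\section{Algorithmic estimates}\label{app:alg}

Assumptions~\ref{a:R}--\ref{a:N} are in force in this appendix and the next. Fix a sufficiently large integer $s$ and let $\tau=\inf\{k\ge s:x_k\notin\cX\}$. No constant below depends on $s$. For $t\ge1$ and deterministic $u$, we write
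\[
Z=O_t(u)\qquad\text{if}\qquad\bigl(\E[\|Z\|^t\one_{\{\tau=\infty\}}]\bigr)^{1/t}\le Cu.
\]
For $k>s$, put $\varepsilon_k=(g_k-\grad F(x_{k-1}))\one_{\{\tau\ge k\}}$. These are martingale differences with bounded fourth moments, and $\E_{k-1}\varepsilon_k^{\otimes2}=S_{x_{k-1}}\one_{\{\tau\ge k\}}$. Martingale terms will always be bounded on the whole probability space, before restricting to $\{\tau=\infty\}$. Lemma~\ref{l:geo}(i) gives
\begin{equation}\label{eq:onestep}
x_k=x_{k-1}-\gamma_k\grad F(x_{k-1})-\gamma_k\varepsilon_k+O_2(\gamma_k^2).
\end{equation}

\begin{lemma}\label{l:normal}
For $k\ge2s$ we have $\varrho(x_k)=O_4(\sqrt{\gamma_k})$. Moreover,
\[
\Pb(\tau<\infty)\le C\bigl(\E\min\{1,\varrho(x_s)^2\}+\gamma_s\bigr).
\]
\end{lemma}

\begin{proof}
Write $\Psi_k=\Psi(x_k)\ge0$. Square the last inequality of Lemma~\ref{l:geo}(v) with $v=-\gamma_kg_k$. On $\{x_{k-1}\in\cX\}$, Young's inequality then gives
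\begin{equation}\label{eq:lyap}
\E_{k-1}\Psi_k^2\le\Psi_{k-1}^2-2c\gamma_k\Psi_{k-1}^2+C\gamma_k^2\Psi_{k-1}+C\gamma_k^4
\le(1-c\gamma_k)\Psi_{k-1}^2+C\gamma_k^3.
\end{equation}
So $e_k=\E[\Psi_k^2\one_{\{\tau\ge k\}}]$ satisfies $e_k\le(1-c\gamma_k)e_{k-1}+C\gamma_k^3$ for $k>s$. Since $\gamma_{k-1}^2/\gamma_k^2=1+o(\gamma_k)$, a large multiple of $\gamma_k^2$ satisfies the reverse inequality. Hence
\[
e_k\le C\gamma_k^2+C\exp\Bigl(-c\sum_{i=s+1}^k\gamma_i\Bigr).
\]
For $k\ge2s$ the sum is at least $k\gamma_k/2$, which proves the first claim.

Summing \eqref{eq:lyap} gives $\E\Psi_{k\wedge\tau}^2\le\E\Psi_s^2+Cs^{1-3\alpha}$. The second claim follows, because $\Psi\ge c$ outside $\cX$ and $s^{1-3\alpha}\le s^{-\alpha}$.
\end{proof}

\begin{lemma}\label{l:tangent}
Let $p_m=\pi(X_m)$ and $a_M\ge2s$. For $m\ge M$ and $M<M'\le\infty$,
\begin{gather}
\max_{a_m\le k\le a_{m+1}}\|x_k-p_m\|=O_4(\sigma_m),\qquad p_{m+1}-p_m=O_4(\sigma_m),\label{eq:local}\\
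\sup_{M\le m<M'}\|p_m-p_M\|=O_4\Bigl(\Bigl(\sum_{M\le m<M'}\sigma_m^2\Bigr)^{1/2}\Bigr).\label{eq:wander}
\end{gather}
Almost surely on $\{\tau=\infty\}$, $x_k$ and $p_m$ converge to a common limit $x_\infty\in\cS$.
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose that $0\le Z\le C$ and $Z\le Z_1+Z_2$, with nonnegative $Z_1=O_4(u)$ and $Z_2=O_2(u^2)$. Then $Z\le Z_1+\sqrt{CZ_2}$, so $Z=O_4(u)$.

Sum \eqref{eq:onestep} from $a_m+1$ to $k$. By Lemma~\ref{l:normal} and \eqref{eq:steps}, the initial error $X_m-p_m$ and the sum of the norms of the gradient terms are $O_4(\sigma_m)$. By \eqref{eq:burk}, so is the maximum of the noise sums. The norms of the remainders add up to $O_2(\sigma_m^2)$. The observation gives the first part of \eqref{eq:local}. The second part follows from $X_{m+1}-p_{m+1}=O_4(\sigma_m)$.

Let $Q_m=I-P_{p_m}$. Lemma~\ref{l:geo}(iv) with $p=p_m$, applied to $x=X_{m+1}$ and to $x=X_m$, gives
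\[
p_{m+1}-p_m=Q_m(X_{m+1}-X_m)+O_2(\sigma_m^2).
\]
Since $Q_mA_{p_m}=0$, Lemma~\ref{l:geo}(iii) gives $Q_m\grad F(x_{k-1})=O_2(\sigma_m^2)$ for $k\in B_m$. Therefore
\begin{equation}\label{eq:pm}
p_{m+1}-p_m=-\sum_{k\in B_m}\gamma_kQ_m\varepsilon_k+O_2(\sigma_m^2).
\end{equation}
The matrix $Q_m$ is $\cF_{a_m}$-measurable. Summing over $m$ and using \eqref{eq:burk} and the observation proves \eqref{eq:wander}.

Finally, $\sigma_m^2\asymp m^{-\alpha/(1-\alpha)}$ is summable. So the martingale in \eqref{eq:pm} converges, and the remainders are absolutely summable almost surely on $\{\tau=\infty\}$. Thus $p_m$ converges. The fourth moments in \eqref{eq:local} are summable too, so $x_k$ has the same limit.
\end{proof}

Now fix a window $(M,J)$ with $a_M\ge2s$. Put
\[
\sigma=\sigma_M,\qquad p=p_M,\qquad \delta=\begin{cases}\sigma,&q=0,\\ \sigma\sqrt J,&q\ge1.\end{cases}
\]
By \eqref{eq:wander}, and trivially when $q=0$,
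\begin{equation}\label{eq:delta}
\max_{M\le m\le M+J+2}\|p_m-p\|=O_4(\delta).
\end{equation}
We use the notation \eqref{eq:pop} for $(A,S,P)=(A_p,S_p,P_p)$. These matrices are $\cF_{a_M}$-measurable and obey deterministic bounds. For $k\in B_m$ let $t_k=\sum_{i=k+1}^{a_{m+1}}\gamma_i$, and define
\[
\eta_m=-\sum_{k\in B_m}\gamma_ke^{-t_kA}\varepsilon_k\quad(m\ge M),\qquad \eta_m=0\quad(m<M),\qquad U_m=\sum_{l\ge0}K_l\eta_{m-l}.
\]
For $m\ge M$ we have $\E_{a_m}\eta_m=0$, and \eqref{eq:burk} gives $\E\|\eta_m\|^4\le C\sigma^4$. Hence $U_m=O_4(\sigma)$.

\begin{lemma}\label{l:linear}
For $M\le m\le M+J+1$,
\[
X_{m+1}-X_m=U_m+O_2(\sigma\delta+\sigma\phi^{m-M}).
\]
\end{lemma}

\begin{proof}
Let $k\in B_m$. Apply Lemma~\ref{l:geo}(iii) at $p_m$ and then replace $A_{p_m}$ by $A$. By \eqref{eq:local} and \eqref{eq:delta},
\[
\|\grad F(x_{k-1})-A(x_{k-1}-p_m)\|\le C\|x_{k-1}-p_m\|\bigl(\|x_{k-1}-p_m\|+\|p_m-p\|\bigr)=O_2(\sigma\delta).
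\]
Also $I-\gamma_kA=e^{-\gamma_kA}+O(\gamma_k^2)$ and $\gamma_k\le\sigma^2\le\sigma\delta$. So \eqref{eq:onestep} becomes
\[
x_k-p_m=e^{-\gamma_kA}(x_{k-1}-p_m)-\gamma_k\varepsilon_k+O_2(\gamma_k\sigma\delta).
\]
Iterate over $B_m$, using $\|e^{-tA}\|\le1$ and \eqref{eq:steps}:
\begin{equation}\label{eq:ar}
X_{m+1}-p_m=\Phi(X_m-p_m)+\eta_m+O_2(\sigma\delta).
\end{equation}
The center moves almost entirely within $\ker A$. Indeed, Lemma~\ref{l:geo}(iv) for the pair $p_{m+1},p_m$ and the Lipschitz continuity of the projectors give
\[
\|P(p_{m+1}-p_m)\|\le C\|p_{m+1}-p_m\|\bigl(\|p_{m+1}-p_m\|+\|p_m-p\|\bigr)=O_2(\sigma\delta).
\]
With $Y_m=P(X_m-p_m)$, equation \eqref{eq:ar} therefore yields
\[
Y_{m+1}=\Phi PY_m+P\eta_m+O_2(\sigma\delta),\qquad
X_{m+1}-X_m=\eta_m-(I-\Phi)Y_m+O_2(\sigma\delta).
\]
Since $\|\Phi P\|\le\phi$ and $Y_M=O_4(\sigma)$, the first relation gives
\[
Y_m=\sum_{l\ge1}\Phi^{l-1}P\eta_{m-l}+O_2(\sigma\delta+\sigma\phi^{m-M}).
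\]
Substitute this into the second.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{app:upper}

\subsection{Error in one window}

We keep the notation of Appendix~\ref{app:alg}. Sums over $m$ run from $M$ to $M+J-1$. Since $J\le M$, the normalizing factor satisfies $v:=\sum_m\sigma_m^2\asymp J\sigma^2$.

\begin{lemma}\label{l:autocov}
For $i=1,2$, we have $v^{-1}\sum_mU_{m+i}\otimes U_m=C_i+O_2(J^{-1/2}+\delta)$.
\end{lemma}

\begin{proof}
Let $W_m=\sum_{k\in B_m}\gamma_k^2e^{-t_kA}(\E_{k-1}\varepsilon_k^{\otimes2})e^{-t_kA}$. The matrices $\eta_m^{\otimes2}-W_m$ are martingale differences with second moments at most $C\sigma^4$.

On $\{\tau=\infty\}$ we have $\E_{k-1}\varepsilon_k^{\otimes2}=S_{x_{k-1}}$. This equals $S+O_2(\delta)$ by Lemma~\ref{l:geo}(iii), \eqref{eq:local} and \eqref{eq:delta}. The Riemann sum $\sum_{k\in B_m}\gamma_ke^{-t_kA}Se^{-t_kA}$ equals $W+O(\sigma^2)$. By \eqref{eq:steps}, it follows that $W_m=\sigma_m^2W+O_2(\sigma^2(\delta+1/M))$. Hence
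\begin{equation}\label{eq:diag}
\sum_m\eta_m^{\otimes2}=vW+O_2\bigl(\sigma^2(\sqrt J+J\delta)\bigr).
\end{equation}
Now expand
\[
\sum_mU_{m+i}\otimes U_m=\sum_{l,l'\ge0}K_l\Bigl(\sum_m\eta_{m+i-l}\otimes\eta_{m-l'}\Bigr)K_{l'}.
\]
If $l\ne l'+i$, the terms of the inner sum are martingale differences in the larger index, so that sum is $O_2(\sigma^2\sqrt J)$. If $l=l'+i$, the inner sum differs from the left side of \eqref{eq:diag} by at most $l'$ terms, that is, by $O_2(l'\sigma^2)$. Sum these bounds using $\|K_l\|\le\phi^{l-1}$ and compare with \eqref{eq:pop}.
\end{proof}

\begin{proposition}\label{p:window}
Fix $\kappa\in(0,1]$. Let $J=\lceil M^\kappa\rceil$, with $M$ large and $a_M\ge2s$. The output of the window satisfies $\wh\Sigma-\Sigma_{p_M}=O_1(J^{-1/2}+\delta)$. Moreover, on $\{\tau=\infty\}$ we have $\wh r=\rank\wh\Sigma=r$ outside an event of probability at most
\begin{equation}\label{eq:bad}
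C(\log M)^2\bigl(J^{-1}+\delta^{4/3}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Note that $\delta^2\le M\sigma_M^2\asymp M^{(1-2\alpha)/(1-\alpha)}$. So both $\delta$ and $J^{-1}$ decay at least as fast as a negative power of $M$.

Let $\cG$ be the event that $\dist(p_m,p)\le\rho$ throughout the window. By \eqref{eq:delta}, $\Pb(\cG^c,\tau=\infty)\le C\delta^4$. On $\cG\cap\{\tau=\infty\}$, every checkpoint in the window is within distance $3\rho$ of $X_M$. Also $X_m-X_M=O_4(\delta)$ and $X_{m+1}-X_m=O_4(\sigma)$. Lemmas~\ref{l:geo}(ii) and~\ref{l:linear} therefore give
\[
D_m\one_\cG=O_4(\sigma),\qquad (D_m-U_m)\one_\cG=O_2(\sigma\delta+\sigma\phi^{m-M}).
\]
By H\"older's inequality,
\[
(D_{m+i}\otimes D_m-U_{m+i}\otimes U_m)\one_\cG=O_{4/3}(\sigma^2\delta+\sigma^2\phi^{m-M}).
\]
Let $e=\|\wh C_1-C_1\|+\|\wh C_2-C_2\|$. Together with Lemma~\ref{l:autocov}, this shows that
\[
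e\one_\cG\le Z_1+Z_2,\qquad Z_1=O_2(J^{-1/2}+\delta),\qquad Z_2=O_{4/3}(\delta+J^{-1}).
\]
Recall that $\epsilon=1/\log(M+2)$. By Markov's inequality, the event $\{\tau=\infty\}\cap(\cG^c\cup\{e>\epsilon\})$ has probability at most \eqref{eq:bad}. On the rest of $\{\tau=\infty\}$, Lemma~\ref{l:stable} gives the rank claims and an error of at most $C(Z_1+Z_2)$.

On the exceptional event the safeguard bounds the error by $C\log M$. Its contribution is at most $C(\log M)^3(J^{-1}+\delta^{4/3})$, which is $o(J^{-1/2}+\delta)$.
\end{proof}

\subsection{Combining the two window sequences}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Take $\rho$ from Lemma~\ref{l:geo} and $s=\lceil\sqrt n\rceil$, so that $\cE_n=\{\tau=\infty\}$. Lemma~\ref{l:tangent} gives the convergence of the iterates.

Define $m_n$ by $a_{m_n}\le n<a_{m_n+1}$. Let $(M,J)$ be the last completed window of either sequence. Consecutive window lengths are comparable, so $0\le m_n-M\le CJ\le CM$. Thus $a_M\asymp n$, and $a_M\ge2s$ for large $n$. Moreover,
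\[
\sigma_M\asymp n^{-\alpha/2},\qquad J_{\rm long}\asymp n^{1-\alpha},\qquad J_{\rm short}\asymp\min\{n^{1-\alpha},n^{\alpha/2}\}.
\]
For any $p'\in\cS$, \eqref{eq:conj} and Lemma~\ref{l:geo}(iii) show that on $\cE_n$ the loss of this window at $p'$ is at most
\begin{equation}\label{eq:lossbound}
\|\wh\Sigma-\Sigma_{p_M}\|+C\|X_M-p_M\|+C\|p_M-p'\|.
\end{equation}
In all cases the safeguard gives $\cL_n(p')\le C\log n$.

\emph{The case $q=0$.} Here $p_M=p'=x_\star$. For the long window, \eqref{eq:lossbound} is $O_1(n^{-(1-\alpha)/2}+n^{-\alpha/2})$ by Proposition~\ref{p:window}. The short window is reported only if its rank estimate is wrong. By \eqref{eq:bad}, this contributes at most $C(\log n)^3(n^{-(1-\alpha)}+n^{-\alpha/2})$. Since $\alpha>1/2$, the total is $O(n^{-(1-\alpha)/2})$.

\emph{The case $q\ge1$.} Let $J$ and $\delta$ refer to the short window. Then
\[
J^{-1/2}+\delta\lesssim n^{-(1-\alpha)/2}+n^{-\alpha/4}.
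\]
The long window is reported only if the short rank estimate is wrong. By \eqref{eq:bad}, this contributes $o(J^{-1/2}+\delta)$. Lemmas~\ref{l:normal} and~\ref{l:tangent} give
\[
\|p_M-\pi(x_n)\|\le\|p_M-p_{m_n}\|+\|p_{m_n}-x_n\|+\varrho(x_n)=O_4(\delta).
\]
With \eqref{eq:lossbound} and Proposition~\ref{p:window}, this proves \eqref{eq:up1}. Taking $M'=\infty$ in \eqref{eq:wander} gives $p_M-x_\infty=O_4(n^{1/2-\alpha})$. Starting instead from $m_n$ and using \eqref{eq:local}, we also record that
\begin{equation}\label{eq:limit}
x_n-x_\infty=O_4(n^{1/2-\alpha}).
\end{equation}
Now \eqref{eq:up2} follows, because $n^{-\alpha/4}$ is the geometric mean of $n^{-(1-\alpha)/2}$ and $n^{1/2-\alpha}$.

\emph{Removing the indicator.} Under Assumption~\ref{a:M}, Lemma~\ref{l:normal} gives $\Pb(\cE_n^c)\le Cn^{-\alpha/2}$. So $x_\infty$ exists almost surely, and $\cE_n^c$ contributes at most $Cn^{-\alpha/2}\log n=o(n^{-(1-\alpha)/2})$.
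\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Under these assumptions $\wt x_n\in\cX_0$, the limit \eqref{eq:clt} holds with $\Sigma\succ0$, and $\E\dist(\wt x_n,x_\star)^2=O(\gamma_n)$ \citep[Section~2.2 and Appendix~C]{Guan}.

We first check that $x_\star$ is interior to $\cX_0$. Fix a $d$-simplex in $\T_{x_\star}\cM$ with vertices $v_0,\dots,v_d$ and with $0$ in its interior. By \eqref{eq:clt}, there are points $y_{i,n}\in\cX_0$ with $\sqrt nR_{x_\star}^{-1}(y_{i,n})\to v_i$. For $t\in[0,1]^d$, put $z_0=y_{0,n}$ and $z_i=R_{z_{i-1}}(t_iR_{z_{i-1}}^{-1}(y_{i,n}))$. These points lie in $\cX_0$ by retraction convexity.

By Taylor's formula, $\sqrt nR_{x_\star}^{-1}(z_d)$ converges, uniformly in $t$, to the corresponding iterated convex combination of the $v_i$. The limit maps the open cube homeomorphically onto the open simplex. By Brouwer's fixed point theorem, the image of $t\mapsto z_d$ thus contains a neighborhood of $x_\star$ for large $n$.

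Take $\cU$ to be a small ball about $x_\star$. By Cauchy--Schwarz, the mean-square Lipschitz condition gives the Lipschitz bound on $S_x$. The other parts of Assumptions~\ref{a:R}--\ref{a:M} are immediate. Theorem~\ref{t:upper} gives $\E\cL_n(x_\star)\lesssim n^{-(1-\alpha)/2}$.

On the compact set $\cX_0$, both $\Gamma_x^y$ and $\Lambda_x^y$ change a unit vector by $O(\|y-x\|)$. Passing to $\wt\Sigma_n$ therefore adds at most $C(\log n)(\|o_n-x_\star\|+\|\wt x_n-x_\star\|)$ to the loss. The point $o_n$ is one of two iterates with deterministic indices of order $n$. So this term has expectation $O(n^{-\alpha/2}\log n)$, which is negligible.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{app:lower}

We use the two-point method of Le Cam and a hypercube construction in the style of Assouad; see \citet{Tsy}. Only two facts are needed. Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Since $\cL_n(p)\ge d^{-1}|\tr\wh\Sigma_n-\tr\Sigma_p|$, it suffices to bound the error in the trace from below.

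\subsection{Isolated minimizer}

As in \citet{NiHuo}, we compare two nearby Hessians. We produce the perturbation by tilting a bounded noise law, so that the iterates stay confined.

Let $u:\cM\to\R^d$ be smooth and compactly supported, with $\|u\|\le1$. Let it agree with normal coordinates at $x_\star$ near a closed ball of radius $\rho_0$. Choose $\rho_0$ so small that this ball lies in the prescribed neighborhood, $\|Du\|\le2$ on it, and $R$ is $C^2$ near its zero section. On the ball $\|Du^*u\|=\|u\|$, by Gauss's lemma.

For $|\theta|\le1/2$, let $Q(\theta,\cdot)$ be the quantile function of the density $(1+\theta y)/2$ on $[-1,1]$. This density is at least $1/4$, so $Q$ has bounded derivatives of every order. The law has mean $\theta/3$, and its $\chi^2$ divergence from the uniform law is $\theta^2/3$.

Let $\xi$ be uniform on $[0,1]^d$, let $\nu=\rho_0/(4\sqrt d)$, and let $\lambda>0$ be small. For $\eta\in[0,1/2]$, take $x_0=x_\star$ and
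\[
f_\eta(x,\xi)=\lambda\Bigl\{\tfrac12\|u(x)\|^2+\nu\sum_{i=1}^d\int_0^{u_i(x)}Q(\eta t,\xi^{(i)})\,dt\Bigr\}.
\]
Then $\grad f_\eta=\lambda Du^*Y$, where $Y_i=u_i+\nu Q(\eta u_i,\xi^{(i)})$. Moreover,
\[
F_\eta=\tfrac\lambda2(1+\nu\eta/3)\|u\|^2,\qquad S_{x_\star}=\tfrac{\lambda^2\nu^2}3I,\qquad \Sigma=\tfrac{\nu^2}3(1+\nu\eta/3)^{-2}I.
\]
Suppose that $x_{k-1}$ lies in the ball, and put $t=\lambda\gamma_k$. Since $\|Y-u\|\le\rho_0/4$, Taylor's formula gives
\[
\dist(x_k,x_\star)^2\le(1-2t)\dist(x_{k-1},x_\star)^2+t\rho_0^2+Ct^2\rho_0^2\le\rho_0^2
\]
when $\lambda$ is small. So the iterates never leave the ball. There $F_\eta$, $\|\grad F_\eta\|^2$ and $\|u\|^2$ are comparable. Hence \eqref{eq:lyap} holds with $\Psi=F_\eta$ and gives $\E\varrho(x_k)^4\le C\gamma_k^2$, uniformly in $\eta$. The family is therefore admissible and has the stated properties.

The observations are a function, not depending on $\eta$, of the first $n$ vectors $Y$. Let $\Pb_\eta$ be the law of these vectors. The chain rule and $\mathrm{KL}\le\chi^2$ give
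\[
\mathrm{KL}(\Pb_\eta\,\|\,\Pb_0)\le\frac{\eta^2}3\sum_{k<n}\E_{\Pb_\eta}\|u(x_k)\|^2\le C\eta^2n^{1-\alpha}.
\]
For $\eta=cn^{-(1-\alpha)/2}$ with $c$ small, the total variation distance is at most $1/2$. The two traces differ by a constant multiple of $\eta$. This proves (a).

\subsection{Manifold of minimizers}

\paragraph{The family.} Write $x=(\theta,y)\in(\R/\mathbb Z)^q\times\R^r$ and take $x_0=0$. Fix a smooth $\psi:\R^q\to[0,1]$ that is supported in $(0,1)^q$ and equals one on $[1/4,3/4]^q$. Fix a smooth, compactly supported $\chi$ on $\R^r$ that equals one near zero.

For $b$ with $1/b\in\mathbb N$, divide the torus into cells $b(z+[0,1)^q)$. Call $b(z+[1/4,3/4]^q)$ the core of cell $z$. Given signs $\omega_z\in\{-1,1\}$, define
\[
\psi_\omega(\theta)=\sum_z\omega_z\psi(\theta/b-z),\qquad
F_\omega(\theta,y)=\tfrac12\|y\|^2\bigl\{1+\lambda b\,\psi_\omega(\theta)\chi(y/b)\bigr\}.
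\]
Here $\lambda$ is a small constant, chosen last. The constants below do not depend on $\lambda$, $b$ or $\omega$. With independent standard Gaussian vectors $\zeta\in\R^r$ and $\zeta',\zeta''\in\R^q$, the sample loss is
\[
F_\omega(\theta,y)+\langle\zeta,y\rangle+\frac1{2\pi}\sum_{i=1}^q\bigl(\zeta_i'\sin2\pi\theta^{(i)}-\zeta''_i\cos2\pi\theta^{(i)}\bigr).
\]
Its gradient noise is standard Gaussian at every point. Thus $g_k=\nabla F_\omega(x_{k-1})+(w_k,\zeta_k)$, where the $(w_k,\zeta_k)$ are independent $\mathcal N(0,I_d)$ vectors.

The perturbation of $\|y\|^2/2$ is $\lambda b^3$ times a function of $x/b$ with bounded derivatives. So the third derivatives of $F_\omega$ are uniformly bounded. Furthermore,
\begin{equation}\label{eq:grads}
\|\nabla_\theta F_\omega\|\le C\lambda\|y\|^2,\qquad \|\nabla_yF_\omega-y\|\le C\lambda b\|y\|.
\end{equation}
For small $\lambda$ this gives $\|y-\gamma_k\nabla_yF_\omega\|\le(|1-\gamma_k|+\gamma_k/2)\|y\|$ for every $\theta$. Expanding the fourth power yields the recursion \eqref{eq:lyap} with $\Psi=\|y\|^2$, for all $k$ with $\gamma_k\le1$. The finitely many earlier steps affect only the constant, so
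\begin{equation}\label{eq:ymom}
\E\|y_k\|^4\le C\gamma_k^2.
\end{equation}
Hence the family $\mathcal P$ indexed by all $(b,\omega)$ is admissible. The trace of the target is
\[
T_\omega(\theta)=\tr\Sigma_{(\theta,0)}=r\{1+\lambda b\,\psi_\omega(\theta)\}^{-2},
\]
which is Lipschitz uniformly over $\mathcal P$.

\paragraph{Removing the tangential drift.} Let $\Pb_\omega$ be the law of the whole sequence $(g_k)_{k\ge1}$. Let $\overline\Pb_\omega$ be its law when $\nabla_\theta F_\omega$ is deleted from every $g_k$. Under $\overline\Pb_\omega$, the path $\theta_k=-\sum_{i\le k}\gamma_iw_i$ is a random walk independent of $(\zeta_k)$. The bound \eqref{eq:ymom} holds conditionally on $(w_k)$, because its proof is valid for every $\theta$. By \eqref{eq:grads},
\begin{equation}\label{eq:tv}
\mathrm{KL}(\overline\Pb_\omega\,\|\,\Pb_\omega)\le C\lambda^2\sum_k\gamma_k^2,\qquad\text{so}\qquad \mathrm{TV}(\overline\Pb_\omega,\Pb_\omega)\le C\lambda.
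\end{equation}
Under $\overline\Pb_\omega$, $\theta_n$ is a wrapped Gaussian whose variance lies between $\gamma^2$ and $\sum_k\gamma_k^2$. Its density is therefore bounded below by a positive constant.

\paragraph{Proof of \eqref{eq:lo1}.} Draw $\omega$ uniformly and work first under $\overline\Pb_\omega$. Let $z_n$ be the cell containing $\theta_n$, and put
\[
N_n=\sum_{k=1}^{n-1}\gamma_k\one\{\theta_k\text{ lies in cell }z_n\}.
\]
Condition on $(w_k)$ and on all signs other than $\omega_{z_n}$. That sign is still uniform. It affects $g_{k+1}$ only when $\theta_k$ lies in cell $z_n$. By \eqref{eq:grads}, \eqref{eq:ymom} and $y_0=0$, the two conditional laws of the observations have divergence at most $C\lambda^2b^2N_n$.

The increment $\theta_n-\theta_k$ is a wrapped Gaussian with variance between $(n-k)\gamma_n^2$ and a constant. Put $\ell=b^2/\gamma_n^2$. Then $\theta_k$ and $\theta_n$ share a cell with probability at most $C\min\{1,(\ell/(n-k))^{q/2}\}$. This bound increases in $k$, while $\gamma_k$ decreases. Chebyshev's sum inequality therefore gives
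\[
\E N_n\le C\gamma_n\sum_{j=1}^n\min\{1,(\ell/j)^{q/2}\}.
\]
The sum is always at most $n$. It is also at most $2\sqrt{\ell n}$ if $q=1$, at most $\ell(1+\log n)$ if $q=2$, and at most $3\ell$ if $q\ge3$. Hence $b^2\E N_n\le Cb^2n^{1-\alpha}$, and in the three cases respectively
\[
b^2\E N_n\le Cb^3\sqrt n,\qquad b^2\E N_n\le Cb^4n^\alpha\log n,\qquad b^2\E N_n\le Cb^4n^\alpha.
\]
Choose $b$ of the order of the larger term in \eqref{eq:lo1}. Then $b^2\E N_n\le C$, so the conditional total variation distance has mean at most $C\lambda$.

With probability at least some $c_0>0$, $\theta_n$ lies in a core. On that event, which is determined by $(w_k)$, the two possible values of $T_\omega(\theta_n)$ differ by at least $2c\lambda b$. Every estimator therefore satisfies
\[
|\tr\wh\Sigma_n-T_\omega(\theta_n)|\ge c\lambda b
\]
with probability at least $c_0/2-C\lambda$. By \eqref{eq:tv}, the same holds under $\Pb_\omega$ with a larger $C$. For small $\lambda$ this probability is at least $c_0/4$. Thus
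\begin{equation}\label{eq:tracelb}
\sup_{\mathcal P}\E|\tr\wh\Sigma_n-T_\omega(\theta_n)|\ge c\lambda b.
\end{equation}
Since $\pi(x_n)=(\theta_n,0)$, this proves \eqref{eq:lo1}.

\paragraph{Proof of \eqref{eq:lo2}.} Suppose first that $\alpha>2/3$. By \eqref{eq:grads} and \eqref{eq:ymom},
\[
\E\dist(\theta_n,\theta_\infty)\le Cn^{1/2-\alpha}=o(n^{-(1-\alpha)/2})
\]
uniformly over $\mathcal P$. Since $T_\omega$ is uniformly Lipschitz, \eqref{eq:tracelb} gives the claim.

If $\alpha\le2/3$, it suffices to prove the bound $n^{1/2-\alpha}$. Take $b=1$ and $\omega=1$. There is a fixed nonempty open set on which $\|\nabla T_\omega\|\ge c\lambda$. Under $\overline\Pb_\omega$, it contains $\theta_n$ with probability at least some $c_1>0$. Also $\theta_\infty=\theta_n+s_nZ$, where $s_n^2=\sum_{k>n}\gamma_k^2\asymp n^{1-2\alpha}$ and $Z$ is a standard Gaussian vector independent of the observations. Hence
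\[
T_\omega(\theta_\infty)-T_\omega(\theta_n)=s_n\langle\nabla T_\omega(\theta_n),Z\rangle+O(\lambda s_n^2\|Z\|^2).
\]
Condition on the observations, with $\theta_n$ in the open set and $n$ large. For a small $c'>0$, this difference exceeds $c'\lambda s_n$ with probability at least $1/4$. It is below $-c'\lambda s_n$ with probability at least $1/4$ as well. So every estimator misses $T_\omega(\theta_\infty)$ by at least $c'\lambda s_n$ with $\overline\Pb_\omega$-probability at least $c_1/4$. By \eqref{eq:tv}, the $\Pb_\omega$-probability is at least $c_1/8$ for small $\lambda$. This completes the proof. \qed

\section{Proof of Proposition~\ref{p:inf}}\label{app:inf}

As $s\to\infty$, the events $\Omega_\star\cap\{\tau=\infty\}$ increase to $\Omega_\star$. It is enough to fix a large $s$ and argue on the corresponding event. Let $A$, $S$ and $P$ be taken at $x_\infty$, and put $\Delta_k=x_k-x_\infty$ and $\wt\Delta_k=\wt x_k-x_\infty$. By Lemma~\ref{l:normal} if $q=0$, and by the argument for \eqref{eq:limit} if $\alpha>3/4$,
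\begin{equation}\label{eq:small}
\E[\|\Delta_k\|^2\one_{\{\tau=\infty\}}]=o(k^{-1/2}).
\end{equation}

\emph{The arithmetic average.} Lemma~\ref{l:geo}(iv), Lemma~\ref{l:normal} and \eqref{eq:small} give $P\Delta_k=O_1(k^{-\alpha/2})$. By \eqref{eq:onestep} and Lemma~\ref{l:geo}(iii),
\[
A\Delta_{k-1}+P\varepsilon_k=\gamma_k^{-1}(P\Delta_{k-1}-P\Delta_k)+O(\|\Delta_{k-1}\|^2)+O_2(\gamma_k).
\]
Sum over $2s<k\le n$. After summation by parts, the first term on the right contributes $O_\Pb(n^{\alpha/2})$. The others contribute $o_\Pb(\sqrt n)$. Therefore
\begin{equation}\label{eq:bahadur}
P\sum_{k\le n}\Delta_k=-A^+\sum_{s<k\le n}\varepsilon_k+o_\Pb(\sqrt n).
\end{equation}

\emph{The recursive average.} On $\Omega_\star$ both $\Delta_k$ and $\wt\Delta_k$ tend to zero. Beyond a finite random index, Lemma~\ref{l:geo}(i) and (ii) thus give
\begin{equation}\label{eq:avg}
k\wt\Delta_k=(k-1)\wt\Delta_{k-1}+\Delta_k+O(\|\Delta_k\|^2+\|\wt\Delta_{k-1}\|^2).
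\end{equation}
Eventually $\|\wt\Delta_k\|\le(1-\frac3{4k})\|\wt\Delta_{k-1}\|+\frac2k\|\Delta_k\|$. By convexity of the square,
\[
\|\wt\Delta_k\|^2\le\Bigl(1-\frac3{4k}\Bigr)\|\wt\Delta_{k-1}\|^2+\frac6k\|\Delta_k\|^2.
\]
Iterating and using \eqref{eq:small}, we get
\[
\max_{k\le n}k^{3/4}\|\wt\Delta_k\|^2\le O_\Pb(1)+C\sum_{k\le n}k^{-1/4}\|\Delta_k\|^2=o_\Pb(n^{1/4}).
\]
Hence $\|\wt\Delta_n\|^2=o_\Pb(n^{-1/2})$ and $\sum_{k\le n}\|\wt\Delta_k\|^2=o_\Pb(\sqrt n)$. Summing \eqref{eq:avg} now gives $n\wt\Delta_n=\sum_{k\le n}\Delta_k+o_\Pb(\sqrt n)$. Let $v_n=R_{\wt x_n}^{-1}(\pi(\wt x_n))$. Lemma~\ref{l:geo}(ii) and (iv), together with \eqref{eq:bahadur}, yield
\[
\sqrt n\,v_n=-\sqrt n\,P\wt\Delta_n+o_\Pb(1)=A^+n^{-1/2}\sum_{s<k\le n}\varepsilon_k+o_\Pb(1).
\]

\emph{The limit.} The $\varepsilon_k$ have bounded fourth moments, so the conditional Lindeberg condition holds. Also $n^{-1}\sum_{s<k\le n}\E_{k-1}\varepsilon_k^{\otimes2}\to S\one_{\{\tau=\infty\}}$ almost surely. Under these two conditions, the normalized martingale converges stably to a conditionally Gaussian vector with that covariance \citep[Corollary~3.1, with the Cram\'er--Wold device]{HH}. Stability allows us to multiply by $A^+$ and to condition on our event. Thus $\sqrt nv_n$ converges stably there to $\Sigma_{x_\infty}^{1/2}Z$, with $Z$ an independent standard Gaussian vector.

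By Theorem~\ref{t:upper} and Proposition~\ref{p:window}, on our event $\wt\Sigma_n\to\Sigma_{x_\infty}$ in probability and $r_n=r$ with probability tending to one. By \eqref{eq:wedin}, $\wt\Sigma_n^+\to\Sigma_{x_\infty}^+$ and $\wt\Sigma_n\wt\Sigma_n^+\to P$. Hence $n\langle v_n,G_nv_n\rangle$ converges in distribution to $\|PZ\|^2\sim\chi^2_r$.

Finally, $\|G_n^{-1}\|\le\max\{1,\|\wt\Sigma_n\|\}$, so the tangent ellipsoid has diameter $O_\Pb(n^{-1/2})$. With probability tending to one, it lies together with $v_n$ in a ball on which $R_{\wt x_n}$ is injective and Lipschitz. Both claims follow. \qed

\end{document}
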